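# A bootstrap that is valid for every test statistic in additive binary response models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider binary responses with $P(Y=1|X,T)=G\{X^T\beta+m_1(T_1)+\dots+m_d(T_d)\}$ and the hypothesis that $m_1$ is linear. The link $G$ is known and smooth, the covariates and $\beta$ are bounded, and the components lie in a given Hölder ball of order $s$. For $s>1/2$ we construct resamples that, under the hypothesis, are exchangeable with the data up to a polynomially small error in total variation. The bound holds for every design, every fixed $d$ and any number of resamples. Thus every statistic gives an asymptotically valid test, whatever fitting method or bandwidth selection it contains. The resamples differ from the data in asymptotically as many places as an independent sample would. For $s\le1/2$, $d\ge2$ and an equispaced design, no resampling scheme has both properties. For statistics that satisfy gradient conditions, the critical values are asymptotically those of the true null distribution. For $s>3/2$ and regular random designs, the method attains the one-dimensional minimax rate of testing.

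## 1 Introduction

Additive index models let the data determine how each covariate acts on a binary outcome. Once the fitted curves are plotted, one has to decide whether a bend in one of them is real. We observe independent responses with

$$P(Y_i=1)=\mu_i=G\{\eta(X_i,T_i)\},\qquad \eta(x,t)=x^T\beta+m_1(t_1)+\dots+m_d(t_d),\tag{1.1}$$

and we want to test

$$m_1(t_1)=\gamma_0+\gamma_1t_1\quad\text{for some }\gamma_0,\gamma_1.\tag{1.2}$$

Hastie and Tibshirani (1990) compared deviances and used a heuristic $\chi^2$ approximation. Härdle, Huet, Mammen and Sperlich (1998), henceforth HHMS, proved that the bootstrap is consistent for a bias corrected statistic based on marginal integration. They assume four derivatives of the components and a twice differentiable design density, and their bandwidth conditions force $d\le3$. Later work removed the restriction on $d$ for estimation (Horowitz and Mammen, 2004) and treated backfitting tests in models without a link (Fan and Jiang, 2005).

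Each of these results rests on an expansion of one particular estimate. It does not cover an analyst who changes the smoother, selects bandwidths from the data, or reports the largest of several statistics. HHMS name the intractability of backfitting and of bandwidth choice as obstacles to inference. They also show by an example that sparse regions of the design produce misleading curves.

In this paper we change the resampling so that no analysis of the statistic is needed. If the components lie in a given Hölder ball of order $s>1/2$, our resamples are nearly exchangeable with the data under (1.2). One theorem then justifies all statistics at once. The covariates are assumed to be bounded and nothing more: they may be discrete, clustered or functionally dependent. We also show when there is no loss of power, and that the condition $s>1/2$ cannot be weakened.

The closest earlier work is approximate co-sufficient sampling. Barber and Janson (2022) introduced it for parametric models, and we use their notion of distance to exchangeability. It was extended by Zhu and Barber (2023), Xie and Huang (2025) and Bhaduri, Bhattacharyya, Barber and Janson (2025). These methods condition on a perturbed estimate or on posterior draws, and in general they sample by Markov chains. Xie and Huang include additive models with Gaussian errors of known variance. To our knowledge no such method has been shown to be both valid and powerful for a binary nonparametric hypothesis.

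The value $1/2$ is familiar from the asymptotic equivalence of experiments. See Grama and Nussbaum (1998) for one-dimensional generalized linear models, Brown and Zhang (1998) for the boundary case, and Jirak, Meister and Rohde (2026) for Gaussian additive regression. We do not use these results.

Our construction uses latent normal variables as in Albert and Chib (1993), and the Brownian embedding of Bass (1983). Rotating the driving noise of such an embedding is an idea from high-dimensional central limit theory, see Eldan, Mikulincer and Zhai (2020). Here the rotation is triangular with respect to the scales of a sieve, and it is used to define an exact conditional sampler.

Section 2 describes the scheme and Section 3 states its validity. Section 4 discusses critical values and power. Section 5 contains the impossibility result. Assumptions and proofs are collected in the appendix. We treat only binary responses, and we report no simulations.

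## 2 Resampling in additive binary response models

The covariates are fixed. If they are random, we condition on them. For a function $f$ we write $f_i=f(X_i,T_i)$. Let $\mathcal M$ be the class of indices $\eta$ in (1.1) with $\|\beta\|_\infty\le L$ and with components of Hölder norm at most $L$, of order $s$. Let $\mathcal F\subset\mathcal M$ be the subclass that fulfills (1.2). For $s>1/2$ put

$$\chi=\frac{2s-1}{2s+1},\qquad \kappa=\frac{(2s-1)^2}{4s(2s+1)},\qquad \tau=n^{-\epsilon},\qquad J=\lfloor\log_2 n^{2/(2s+1)}\rfloor,$$

where $0<\epsilon<\kappa/2$ is fixed.

We use nested dictionaries $\mathcal D_0\subset\mathcal D_1\subset\cdots$. The dictionary $\mathcal D_j$ contains the coordinates of $x$ and the functions

$$1\{t_l\in[a,a+2^{-j'})\}\,\{2^{j'}(t_l-a)\}^e,\qquad l\le d,\quad j'\le j,\quad 0\le e\le\lceil s\rceil,$$

where the interval runs over the dyadic partition of $[0,1]$ and the last interval is closed. The null dictionary $\mathcal D^0_j$ arises by deleting all functions of $t_1$ except $1$ and $t_1$. Put $K_j=|\mathcal D_j^0|$ and $K=K_J$. Let $\phi_{ij}$ be the vector of values of $\mathcal D_j$ at observation $i$, and put

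$$\Sigma_j(I)=n^{-2}\mathrm{Id}+\sum_{i\in I}\phi_{ij}\phi_{ij}^T .$$

**Step 1 (sparse regions).** Start with $I_1=\{1,\dots,n\}$. Delete indices one at a time, as long as some $i\in I_1$ and $j\le J$ violate

$$\phi_{ij}^T\Sigma_j(I_1)^{-1}\phi_{ij}\le 2^j/(n\tau).\tag{2.1}$$

**Step 2 (pilot).** Put each $i\in I_1$ into a set $I_0$ independently with probability $\tau$, and let $I=I_1\setminus I_0$. For each dyadic $\rho\in[1/n,1]$ fix a smallest sup-norm $\rho$-net $\mathcal N_\rho$ of $\mathcal M$, and put $H_\rho=2\log(n|\mathcal N_\rho|)$. Using only the responses in $I_0$, choose $\hat\eta\in\mathcal F$ with

$$\Big|\sum_{i\in E\cap I_0}\{Y_i-G(\hat\eta_i)\}\Big|\le(|E\cap I_0|\,H_\rho)^{1/2}\tag{2.2}$$

for all $\rho$ and all sets $E=\{i\in I_1:f_i-f_i'>3\rho\}$ with $f,f'\in\mathcal N_\rho$. If there is no such $\hat\eta$, reject (1.2) and let all resamples equal $Y$.

**Step 3 (nuisance directions).** Put $q_i=G(\hat\eta_i)$, $v_i=q_i(1-q_i)$ and $\omega=G'/\{G(1-G)\}^{1/2}$. Form the matrix with entries $\omega(\hat\eta_i)f_i$, where $i\in I$ and $f\in\mathcal D^0_J$. Order the columns so that $\mathcal D^0_j$ gives the first $K_j$ of them. Append the $K$ rows of $n^{-1}\mathrm{Id}$, indexed by an auxiliary set $I'$, and call the result $\mathbf X$. Let $A$ be obtained from $\mathbf X$ by Gram-Schmidt orthonormalization of the columns.

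The remaining steps need some notation. For $i\in I$ put $z_i=\Phi^{-1}(q_i)$, where $\Phi$ is the standard normal distribution function, and

$$w_i(u)=\frac{\exp\{-z_i^2/(1+u)\}}{2\pi\sqrt{1-u^2}} .$$

The integral of $w_i$ over $[0,1]$ is $v_i$. Define $0=u_{i0}<\dots<u_{in}=1$ by $\int_0^{u_{ik}}w_i=v_ik/n$, and put $\nu_{ik}=u_{ik}-u_{i,k-1}$. To an array $\xi=(\xi_1,\dots,\xi_n)$ of vectors $\xi_k\in\mathbb R^{I\cup I'}$ we attach, for $i\in I$,

$$Z_{ik}=z_i+\sum_{k'\le k}\nu_{ik'}^{1/2}\xi_{ik'},\qquad y_i(\xi)=1\{Z_{in}>0\},$$

$$a_{ik}=\Big\{\frac{n\nu_{ik}}{v_i(1-u_{i,k-1})}\Big\}^{1/2}\Phi'\Big(\frac{Z_{i,k-1}}{\sqrt{1-u_{i,k-1}}}\Big).$$

For $i\in I'$ put $a_{ik}=1$. With $D_k=\mathrm{diag}(a_{ik})$ write

$$D_kA=Q_kR_k,\tag{2.3}$$

where $Q_k$ has orthonormal columns and $R_k$ is upper triangular with positive diagonal. These matrices depend only on $\xi_1,\dots,\xi_{k-1}$.

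**Step 4.** Draw $\xi$ from the standard normal distribution conditioned on $y_i(\xi)=Y_i$ for all $i\in I$. For each $i$ this requires one truncated normal variable and a Gaussian bridge.

**Step 5.** Record $U_k=Q_k(\xi)^T\xi_k$ for $k=1,\dots,n$. Write $U=(U_1,\dots,U_n)$.

**Step 6.** With fresh standard normal vectors $\zeta_k$, generate recursively

$$\xi_k^*=Q_k^*U_k+(\mathrm{Id}-Q_k^*Q_k^{*T})\zeta_k,\qquad Q_k^*=Q_k(\xi^*).$$

Put $Y_i^*=y_i(\xi^*)$ for $i\in I$, and $Y_i^*=Y_i$ otherwise.

Only Step 6 is repeated. This gives resamples $Y^{*1},\dots,Y^{*B}$, each at the cost of $n$ factorizations (2.3). No Markov chain is involved. For a statistic $S$ the p-value is

$$\hat p=\frac{1+\#\{b:S(Y^{*b})\ge S(Y)\}}{B+1},$$

and $\hat p=0$ if Step 2 has rejected. Any tuning contained in $S$ is repeated on each resample.

## 3 Validity for arbitrary statistics: finite sample bound, asymptotics

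Write $d_{ex}$ for the total variation distance from the law of $(Y,Y^{*1},\dots,Y^{*B})$ to the set of exchangeable laws. The first theorem concerns Steps 4-6 alone. We put $\delta_i=(\mu_i-q_i)/\sqrt{v_i}$ for $i\in I$ and $\delta_i=0$ for $i\in I'$.

**Theorem 3.1.** *Let $n\ge2$, $|I|\le n$ and $K\le n$. Let $q_i,\mu_i\in[c_0,1-c_0]$ be arbitrary, and let $A$ be any matrix with $K$ orthonormal columns. Suppose that $\sum_{m\le K_j}A_{im}^2\le\lambda_j$ for all $i\in I$ and $j\le J$. Write $\delta=g_0+\dots+g_J+r$, with $g_j$ in the span of the first $K_j$ columns. Then $d_{ex}\le C\mathcal E$ for every $B$, where $C$ depends only on $c_0$ and*

$$\mathcal E=\|\delta\|_4^2+\|\delta\|\sqrt{\frac{\log n}n}+(\log n)^2\sum_{j}\lambda_j^{1/2}\|g_j\|+\|r\| .$$

The bound can be small although $\|\delta\|\to\infty$, that is, although the data can be distinguished perfectly from an ordinary bootstrap sample. The large, smooth part of the pilot error is multiplied only by the small leverage of a coarse sieve. The large leverage of a fine sieve meets only a small remainder. This is the purpose of the triangular factor in (2.3).

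**Theorem 3.2.** *Suppose that (A1)-(A3) hold with $s>1/2$. Then for every design, every $\eta\in\mathcal F$ and every $B$,*

$$d_{ex}\le Cn^{-\kappa+2\epsilon}.$$

*Moreover, for every statistic $S$ and every $\alpha\in(0,1)$,*

$$P(\hat p\le\alpha)\le\alpha+Cn^{-\kappa+2\epsilon}.$$

*The statistic may depend on the design, on $I_0$ and on the responses outside $I$. The constant depends only on $G,p,d,s,L$ and $\epsilon$.*

For $s=2$ one has $\kappa=9/40$. The theorem covers the deviance of a backfitted model with cross-validated smoothing parameters, the statistic of HHMS in any dimension, and maxima over bandwidths or locations.

The proof uses additivity only through the approximation property (A1.1). It therefore also applies to models with interactions of order $k$ and smoothness greater than $k/2$, and to the hypothesis that $m_1$ equals a given function. Inversion of the latter tests gives a confidence band for $m_1$ itself, without a bias term. We do not study its width.

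The pilot (2.2) is a minimum distance estimate in the manner of Yatracos (1985). We do not claim that it can be computed efficiently. It is needed for $s\le1$. For $s>1$, any pilot with values in $\mathcal F$ that is computed from $I_0$ may be used instead, provided that $\sum_{i\in I_1}(\hat\eta_i-\eta_i)^2\le n^{1/(2s+1)+o(1)}$ with high probability. The bound then becomes $n^{-(s-1)/(2s+1)+\epsilon+o(1)}$ plus the exceptional probability, see the end of Section A3.

## 4 Bootstrap tests for linearity of additive components

Validity alone is no achievement, because the choice $Y^*=Y$ is valid too. We now show that the resamples keep very little of the data apart from the nuisance scores.

For a function $F$ on $\{0,1\}^n$ let $\nabla F$ have the entries

$$\partial_iF(y)=\{\mu_i(1-\mu_i)\}^{1/2}\{F(y)|_{y_i=1}-F(y)|_{y_i=0}\}.$$

Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the span of the vectors $(\omega(\eta_i)f_i)_{i\le n}$, $f\in\mathcal D_J^0$, and of the unit vectors with index outside $I_1$. Its rank is $o(n)$. We call statistics $S_n$ *regular* if $S_n(Y)=\bar S_n(Y)+o_P(1)$, where

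$$E\|\nabla\bar S_n\|^2\le n^{o(1)},\qquad E\|\nabla\bar S_n\|_4^4\to0,\qquad E\|\Pi\nabla\bar S_n\|^2\to0.\tag{4.1}$$

Here $S_n$ and $\bar S_n$ are nonrandom functions of the responses. The last condition expresses orthogonality to the nuisance scores. We write $P^*$ and $E^*$ for probability and expectation over Step 6.

**Theorem 4.1.** *Suppose that (A1)-(A3) hold with $s>1/2$. Take any sequence of designs and any $\eta_n\in\mathcal F$.*

*(a) In probability, $n^{-1}\#\{i:Y_i^*\ne Y_i\}-2n^{-1}\sum_i\mu_i(1-\mu_i)\to0$.*

*(b) Let $S_n$ be regular, and let $S_n(Y)$ converge in law to a continuous distribution function $\Psi$. Then*

$$\sup_x|P^*\{S_n(Y^*)\le x\}-\Psi(x)|\to0\quad\text{in probability}.$$

*If $B\to\infty$, then $\hat p=1-\Psi\{S_n(Y)\}+o_P(1)$. This holds under $\eta_n$ and under every contiguous sequence of alternatives.*

So the test has the same local power as the test that knows the null distribution of $S_n$. The limit need not be normal, and no expansion in the bootstrap world has to be checked.

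Alternatives at the minimax distance are not contiguous. They are covered by the next result, which says that the resamples lose the deviation from the hypothesis.

**Theorem 4.2.** *Suppose that (A1)-(A3) hold with $s>3/2$ and $3\epsilon<(2s-3)/(2s+1)$. Uniformly over designs and $\eta\in\mathcal M$, the following holds with probability tending to one. Either Step 2 rejects, or the conditional law of $(Y_i^*)_{i\in I}$, given $I_0$ and the responses outside $I$, is within $o(1)$ in total variation of the law of independent Bernoulli variables with means $q_i+\sqrt{v_i}\,(AA^T\delta)_i$.*

We now specialize to random designs. Choose $\ell$ with $2^\ell\asymp n^{2/(4s+1)}$. In $\mathbb R^I$ consider the spans of the vectors $(\omega(\hat\eta_i)f_i)_{i\in I}$ for $f\in\mathcal D_J^0$ and for $f\in\mathcal D^0_J\cup\mathcal D_\ell$. Let $\Pi'$ project onto the orthogonal complement of the first span in the second. A score version of the deviance statistic is

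$$S(y)=\sum_{i\ne j}\Pi'_{ij}\frac{(y_i-q_i)(y_j-q_j)}{\sqrt{v_iv_j}} .\tag{4.2}$$

**Theorem 4.3.** *Suppose that (A1)-(A4) hold with $s>1/2$.*

*(a) Let $\eta_n\in\mathcal F$ and $\varepsilon_i=(Y_i-\mu_i)/\{\mu_i(1-\mu_i)\}^{1/2}$. Suppose that $S_n=\sum_{i\neq j}H_{ij}\varepsilon_i\varepsilon_j+o_P(1)$, where the symmetric matrix $H$ depends only on the design. Suppose that $\|H\|_F=O_P(1)$, that $\max_i\sum_jH_{ij}^2=o_P(1)$, and that $H_{ij}=0$ for $|T_{i1}-T_{j1}|>h$, where $h\to0$. Then (4.1) holds in probability with respect to the design.*

*(b) Let $s$ and $\epsilon$ be as in Theorem 4.2, and let $\alpha(B+1)\ge1$. For any $C_n\to\infty$, the test based on (4.2) has power tending to one, uniformly over all $\eta\in\mathcal M$ for which $m_1$ has $L_2$ distance at least $C_nn^{-2s/(4s+1)}$ from the linear functions.*

The expansion in (a) is of the type that HHMS derive for their statistic in the proof of their Theorem 4.1. The rate in (b) is the minimax rate for a single function of one variable, see Ingster (1993) and, for binary responses, Mukherjee and Sen (2018). We have not proved (b) for $1/2<s\le3/2$.

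## 5 Necessity of the smoothness condition

In this section a resampling scheme is any Markov kernel from $Y$ to $(Y^{*1},\dots,Y^{*B})$. It may depend on the design, and $B$ is fixed. For fixed $\varrho>0$ let $I^\circ$ be the set of $i$ with $|T_{i2}-T_{j2}|\ge\varrho/n$ for all $j\ne i$.

**Theorem 5.1.** *Suppose that (A1)-(A3) hold with $d\ge2$ and $0<s\le1/2$. Suppose that under $\eta=0$, with probability tending to one, each resample differs from $Y$ in at least $r_n$ coordinates of $I^\circ$.*

*(a) If $r_n/n^{2s}\to\infty$, there are $\eta_n\in\mathcal F$ and linear statistics $S_n$ with $P\{\hat p=1/(B+1)\}\to1$.*

*(b) If $s=1/2$ and $\liminf r_n/n>0$, there are $\eta_n\in\mathcal F$ and linear statistics $S_n$ with*

$$\liminf P\{S_n(Y)>S_n(Y^{*1})\}>1/2 .$$

*So the test based on one resample exceeds the level $1/2$.*

If the $T_{i2}$ are equispaced, $I^\circ$ contains all indices for $\varrho=1/2$. If they are i.i.d. with a bounded density, it contains all but a fraction $O(\varrho)$, with probability tending to one. For such designs, Theorems 3.2, 4.1(a) and 5.1 give a complete answer: *a scheme that is valid for all statistics and changes a nonvanishing fraction of the responses exists if and only if $s>1/2$.*

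## A1 Assumptions

**(A1)** The $Y_i$ are independent and follow (1.1), with $X_i\in[-1,1]^p$ and $T_i\in[0,1]^d$. The dimensions $p,d$ are fixed.

**(A2)** $G$ is twice continuously differentiable, with $0<G<1$ and $G'>0$.

**(A3)** $\|\beta\|_\infty\le L$. The derivatives of each $m_l$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. The last of them is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. The numbers $s$ and $L$ are known.

**(A4)** The $(X_i,T_i)$ are i.i.d., the density of $T$ is bounded away from $0$ and $\infty$ on $[0,1]^d$, and $E\,\mathrm{Var}(X|T)$ is positive definite.

Assumption (A4) is used only in Theorem 4.3. We write $c,C$ for positive constants, $\|\cdot\|$ for the Euclidean and operator norms, and $d_{TV}$ for total variation distance. Where necessary, $n$ is large.

We have $|\mathcal D_j|\le C2^j$. By Taylor expansion, every $f\in\mathcal M$ fulfills

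$$\inf_{\|\theta\|_\infty\le C}\ \sup\Big|f-\sum_{\phi\in\mathcal D_j}\theta_\phi\phi\Big|\le C2^{-js}.\tag{A1.1}$$

The same holds with $\mathcal D_j^0$ for differences of elements of $\mathcal F$. Discretization of the coefficients gives $H_\rho\le C\rho^{-1/s}\log n$.

We use two published inequalities.

*Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.4). Let $V_i$ be independent, centered, symmetric $m\times m$ matrices with $\|V_i\|\le x$ and $\|\sum EV_i^2\|\le x$. Then

$$P\Big(\Big\|\sum V_i\Big\|\ge u\Big)\le2m\exp\Big\{-\frac{u^2}{2x(1+u/3)}\Big\}.\tag{A1.2}$$

*Entropy of a drift* (due to Föllmer; see Lehec, 2013, Proposition 1). Let $V$ be a Brownian motion in some filtration and let $b$ be adapted. Then the law of $V+\int_0^\cdot b\,dt$ on $[0,1]$ has relative entropy at most $\frac12E\int_0^1\|b\|^2dt$ with respect to Wiener measure.

## A2 Proof of Theorem 3.1

**The embedding.** Let $W$ be a standard Brownian motion in $\mathbb R^{I\cup I'}$ on $[0,1]$, with law $P_0$ and filtration $\mathcal G_t$. Put $\xi_k=\sqrt n\,\{W(k/n)-W((k-1)/n)\}$. Throughout, $k=\lfloor nt\rfloor+1$ is the step that contains $t$, and $l=n-k+1$. We regard $D,Q,R$ as step functions of $t$.

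Fix $i\in I$. Let $u_i(t)$ interpolate linearly between the values $u_i(k/n)=u_{ik}$, and put $Z_i(t)=z_i+\int_0^t\sqrt{u_i'}\,dW_i$. By Itô's formula,

$$M_i(t):=\frac{E_0[y_i(\xi)|\mathcal G_t]-q_i}{\sqrt{v_i}}=\int_0^ta_i\,dW_i,$$

where

$$a_i(t)=\Big\{\frac{u_i'(t)}{v_i(1-u_i(t))}\Big\}^{1/2}\Phi'\Big(\frac{Z_i(t)}{\sqrt{1-u_i(t)}}\Big).$$

Within step $k$ the process $a_i$ is a martingale that starts at $a_{ik}$. A Gaussian integral gives $E_0a_i(t)^2=u_i'(t)w_i(u_i(t))/v_i$. Hence $E_0a_i^2$ has average $1$ over each step.

The function $w_i$ is increasing, with $w_i(u)\asymp(1-u)^{-1/2}$ and $(\log w_i)'\le C/(1-u)$. It follows that

$$1-u_{i,k-1}\asymp(l/n)^2,\qquad w_i(u_{i,k-1})\asymp n/l,\qquad \nu_{ik}\le Cl/n^2 .$$

These relations give

$$a_{ik}^2\le Cn/l,\qquad e^{-C/l}\le E_0a_{ik}^2\le1 .\tag{A2.1}$$

For the lower bound with $l\ge2$, use $E_0a_{ik}^2\ge w_i(u_{i,k-1})/w_i(u_{ik})$. For $l=1$, use $\nu_{in}\asymp n^{-2}$. By the martingale property, the average of $E_0(a_i-a_{ik})^2$ over step $k$ is $1-E_0a_{ik}^2\le C/l$. Therefore

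$$\int_0^1E_0a_i^2\,dt=1,\qquad\int_0^1E_0(a_i-a_{ik})^2dt\le C\frac{\log n}n .\tag{A2.2}$$

**The true law.** The array of Step 4 is generated by the law $P_\delta$ under which the $W_i$ are independent and, for $i\in I$, have density $1+\delta_iM_i(1)$. These densities lie in $[c,C]$. For later use we also allow $\delta_i\ne0$ on $I'$, and then $W_i$ has the constant drift $b_i=\delta_i$. By Girsanov's theorem $d\tilde W=dW-b\,dt$ defines a Brownian motion under $P_\delta$, where

$$b_i=\delta_ia_i/(1+\delta_iM_i)\quad\text{for }i\in I .$$

Write $E$ for expectation under $P_\delta$ and $\|x\|_*^2=E\int_0^1\|x(t)\|^2dt$. From (A2.1), (A2.2) and $|M_i|\le C$ we get

$$c\le Ea_{ik}^2\le C,\qquad|Ea_{ik}^2-1|\le C(|\delta_i|+1/l),\tag{A2.3}$$

$$\|b-D\delta\|_*\le C\big(\|\delta_I\|_4^2+\|\delta\|\sqrt{\log n/n}\big).\tag{A2.4}$$

**Laws for which $U$ is sufficient.** Under $P_0$ the $U_k$ are i.i.d. standard normal. If such a $U$ is fed into Step 6, each $\xi_k^*$ is standard normal given the past, and $U(\xi^*)=U$. Thus Step 6 samples exactly from the $P_0$-conditional law of $\xi$ given $U$.

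For nonrandom $\gamma_1,\dots,\gamma_n\in\mathbb R^K$ define

$$\frac{d\tilde P_\gamma}{dP_0}=\exp\sum_k\Big(\frac{\gamma_k^TU_k}{\sqrt n}-\frac{\|\gamma_k\|^2}{2n}\Big).$$

This density is a function of $U$. So under $\tilde P_\gamma$ the array $\xi$ and all its resamples are conditionally i.i.d. given $U$. Consequently $d_{ex}\le d_{TV}(P_\delta,\tilde P_\gamma)$ for every $B$.

The log density equals $\int(Q\gamma)^TdW-\frac12\int\|Q\gamma\|^2dt$. Hence the relative entropy of $P_\delta$ with respect to $\tilde P_\gamma$ is $\frac12\|b-Q\gamma\|_*^2$. Pinsker's inequality gives

$$d_{TV}(P_\delta,\tilde P_\gamma)\le\|b-Q\gamma\|_* .\tag{A2.5}$$

Suppose that under some law $P'$ the process $W$ is a Brownian motion plus an adapted drift $b'$. Apply the entropy inequality of Section A1 to $\int Q^TdW-\int\gamma\,dt$. This shows

$$d_{TV}\{\mathcal L_{P'}(U),\mathcal L_{\tilde P_\gamma}(U)\}\le\Big(E'\int_0^1\|Q^Tb'-\gamma\|^2dt\Big)^{1/2}.\tag{A2.6}$$

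**The triangular factor.** The matrix $R_k$ is the Cholesky factor of $\Gamma_k=A^TD_k^2A$. Let $\bar R_k$ be the Cholesky factor of $\bar\Gamma_k=E\Gamma_k$. By (A2.3), $\bar\Gamma_k$ has its spectrum in $[c,C]$.

For any such $\bar\Gamma$ and any positive definite $\Gamma$, of size at most $n$, the Cholesky factors fulfill

$$\|R-\bar R\|\le C\log n\,\|\Gamma-\bar\Gamma\| .\tag{A2.7}$$

Bounds of this type are known (Edelman and Mascarenhas, 1995), and the proof is short. If $\|\Gamma-\bar\Gamma\|>c/2$, use $\|R\|^2=\|\Gamma\|$. Otherwise the segment from $\bar\Gamma$ to $\Gamma$ is well conditioned. Along it, $\dot RR^{-1}$ is the strictly upper triangular part of $R^{-T}\dot\Gamma R^{-1}$ plus half of its diagonal. By dyadic splitting, the strictly upper part of a matrix is a sum of at most $\lceil\log_2n\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Each has norm at most that of the whole matrix. This proves (A2.7).

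Now let $\theta$ be supported on the first $K_j$ coordinates. Then $(R_k-\bar R_k)\theta$ involves only the leading $K_j\times K_j$ blocks, which are the Cholesky factors of the leading blocks of $\Gamma_k$ and $\bar\Gamma_k$. The difference of the latter blocks is

$$\sum_{i\in I}(a_{ik}^2-Ea_{ik}^2)A_iA_i^T,$$

where $A_i$ is the $i$th row of $A$, truncated to $K_j$ entries. The summands are independent. By (A2.1) and (A2.3), inequality (A1.2) applies with $x=C\lambda_jn/l$.

If $x\log n\le1$, this difference has mean squared norm at most $Cx\log n$, and (A2.7) gives

$$E\|(R_k-\bar R_k)\theta\|^2\le Cx(\log n)^3\|\theta\|^2 .$$

If $x\log n>1$, the same bound follows from $E\|R_k\theta\|^2=\|\bar R_k\theta\|^2\le C\|\theta\|^2$. Averaging over $k$ yields

$$\|(R-\bar R)\theta\|_*\le C\lambda_j^{1/2}(\log n)^2\|\theta\| .\tag{A2.8}$$

**Conclusion.** Write $g_j=A\theta_j$ and choose $\gamma_k=\bar R_k\sum_j\theta_j$. Then

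$$b-Q\gamma=(b-D\delta)+\sum_jQ(R-\bar R)\theta_j+Dr .$$

By (A2.3), (A2.4) and (A2.8),

$$\|b-Q\gamma\|_*\le C\mathcal E .\tag{A2.9}$$

The theorem follows from (A2.5). ∎

## A3 Proof of Theorem 3.2

**Leverages.** We bound the number of deletions in Step 1 by a determinant argument. For a related treatment of outliers see Dunagan and Vempala (2004). A deletion caused by level $j$ multiplies $\det\Sigma_j$ by at most $\exp\{-2^j/(n\tau)\}$. No deletion increases it. The total possible decrease of $\log\det\Sigma_j$ is at most $C2^j\log n$. Summation over the levels gives

$$n-|I_1|\le Cn\tau(\log n)^2=o(n).$$

Apply (A1.2) to the matrices

$$(1\{i\in I_0\}-\tau)\,\Sigma_J(I_1)^{-1/2}\phi_{iJ}\phi_{iJ}^T\,\Sigma_J(I_1)^{-1/2},\qquad i\in I_1,$$

with $x=2^J/(n\tau)\le n^{-\chi+\epsilon}$. With probability at least $1-1/n$ we obtain

$$\Sigma_J(I)\succeq\tfrac12\Sigma_J(I_1).\tag{A3.1}$$

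The sum $\sum_{m\le K_j}A_{im}^2$ is the supremum of $(\mathbf X\theta)_i^2/\|\mathbf X\theta\|^2$ over $\theta$ supported on $\mathcal D^0_j$. Because $\omega(\hat\eta_i)\in[c,C]$, (2.1) and (A3.1) show that Theorem 3.1 applies with

$$\lambda_j=C2^j/(n\tau).$$

**The pilot.** In this paragraph $\eta$ is any element of $\mathcal M$. By the inequalities of Hoeffding and Chernoff, each set $E$ of Step 2 has the following two properties, except with probability $3e^{-H_\rho}$:

- the true index $\eta$ fulfills (2.2);
- $|E\cap I_0|\ge\tau|E|/2$ or $\tau|E|<8H_\rho$.

Let $\Omega$ be the event that this holds for all sets and that (A3.1) holds. It depends only on $I_0$ and the responses in $I_0$, and $P(\Omega)\ge1-2/n$. If $\eta\in\mathcal F$, Step 2 does not reject on $\Omega$.

Suppose that $\Omega$ holds and that $\hat\eta$ exists. Put $\Delta=(\eta_i-\hat\eta_i)_{i\in I_1}$. Choose $f,f'\in\mathcal N_\rho$ within $\rho$ of $\eta$ and $\hat\eta$. The corresponding set $E$ contains $\{i:\Delta_i>5\rho\}$, and $\Delta_i>\rho$ on $E$. Subtracting the two inequalities (2.2) gives

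$$c\rho|E\cap I_0|\le2(|E\cap I_0|H_\rho)^{1/2}.$$

Thus $|E|\le CH_\rho/(\tau\rho^2)$. The same argument applies to $-\Delta$, and so

$$\#\{i:|\Delta_i|>u\}\le C\tau^{-1}u^{-2-1/s}\log n\qquad\text{for }u\ge10/n .\tag{A3.2}$$

Put $N=n^{1/(2s+1)}$, so that $N^2/n=n^{-\chi}$. Integration of (A3.2) over $u\ge N^{-s}$ gives

$$\|\Delta\|^2\le CN\tau^{-1}\log n .\tag{A3.3}$$

Let $j_0=\lfloor\log_2N\rfloor$, and approximate $\eta-\hat\eta$ at level $j_0$ as in (A1.1), with coefficient vector $\theta$. By (2.1),

$$(\phi_{ij_0}^T\theta)^2\le\frac N{n\tau}\,\theta^T\Sigma_{j_0}(I_1)\theta\le C\frac N{n\tau}(\|\Delta\|^2+N).$$

Hence

$$\|\Delta\|_\infty^2\le Cn^{-\chi}\tau^{-2}\log n .\tag{A3.4}$$

Finally, integrate (A3.2) against $4u^3$ up to $\|\Delta\|_\infty$. The integral converges at zero because $s>1/2$. Since $2\kappa=\chi\{1-1/(2s)\}$, we get

$$\|\Delta\|_4^4\le Cn^{-3}+C\tau^{-1}\|\Delta\|_\infty^{2-1/s}\log n\le Cn^{-2\kappa}\tau^{-3}(\log n)^2.\tag{A3.5}$$

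For $i\in I$ we have $\delta_i=\omega(\hat\eta_i)\Delta_i+O(\Delta_i^2)$ and $|\delta_i|\le C|\Delta_i|$. So (A3.3)-(A3.5) also hold for $\delta$.

**Conclusion.** Now let $\eta\in\mathcal F$. Let $\theta^{(j)}$ be the coefficients of the approximation of $\eta-\hat\eta$ from $\mathcal D^0_j$. Put

$$g_{j_0}=\mathbf X\theta^{(j_0)},\qquad g_j=\mathbf X(\theta^{(j)}-\theta^{(j-1)})\ \ (j_0<j\le J),\qquad r=\delta-\mathbf X\theta^{(J)},$$

and $g_j=0$ for $j<j_0$. The rows in $I'$ contribute at most $C\sqrt K/n\le Cn^{-1/2}$ to each norm. Therefore

$$\|g_{j_0}\|\le C(\|\Delta\|+\sqrt N),\qquad\|g_j\|\le C(\sqrt n\,2^{-js}+n^{-1/2}),\qquad\|r\|\le C(\|\Delta\|_4^2+n^{-\chi/2}).$$

Because $s>1/2$, the sum $\sum_{j>j_0}2^{j(1/2-s)}$ is at most $Cn^{-\chi/2}$. Thus

$$\sum_j\lambda_j^{1/2}\|g_j\|\le Cn^{-\chi/2}\tau^{-1}(\log n)^{1/2}.$$

As $\kappa<\chi/2$, we conclude that on $\Omega$

$$\mathcal E\le Cn^{-\kappa}\tau^{-3/2}(\log n)^3\le Cn^{-\kappa+2\epsilon}.\tag{A3.6}$$

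Apply Theorem 3.1 conditionally on $I_0$ and the responses outside $I$. Mixtures of exchangeable laws are exchangeable, and under an exchangeable law $P(\hat p\le\alpha)\le\alpha$. Adding $P(\Omega^c)$ proves both claims. ∎

For the remark on other pilots in Section 3, note that (A3.4) was derived from (A3.3) and (2.1) alone. One then replaces (A3.5) by $\|\Delta\|_4^4\le\|\Delta\|_\infty^2\|\Delta\|^2$, and uses $N^3/n=n^{-2(s-1)/(2s+1)}$.

## A4 Proof of Theorem 4.1

We first work in the setting of Section A2, with $\lambda=\max(\lambda_J,1/n)$. Put

$$\tilde M_i(t)=\frac{E[Y_i|\mathcal G_t]-\mu_i}{\{\mu_i(1-\mu_i)\}^{1/2}} .$$

Bayes' formula and Itô's formula give $d\tilde M_i=\tilde a_i\,d\tilde W_i$, where

$$\tilde a_i=\{\mu_i(1-\mu_i)/v_i\}^{1/2}(1+\delta_iM_i)^{-2}a_i .$$

So $\tilde a_i\asymp a_i$ and $\tilde a_i=a_i\{1+O(\delta_i)\}$. In particular $E\tilde a_i(t)^2\ge c$.

A function $F$ of $(Y_i)_{i\in I}$ is multilinear in the variables $\tilde M_i(1)$, and $\partial_iF$ is its partial derivative. By independence, $E[F|\mathcal G_t]$ is the same polynomial evaluated at $\tilde M(t)$. Hence

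$$dE[F|\mathcal G_t]=\sum_iE[\partial_iF|\mathcal G_t]\,\tilde a_i\,d\tilde W_i .\tag{A4.1}$$

The $i$th conditional expectation on the right does not depend on $W_i$.

**Lemma A4.1.** *Let $g$ be a fixed vector in $\mathbb R^{I\cup I'}$, or let $g=\nabla F$, extended by zeros. Put $g(t)=E[g|\mathcal G_t]$. Then*

$$\|Q^TDg(\cdot)\|_*^2\le C\big\{E\|A^Tg\|^2+(\lambda\log n+\|\delta_I\|_\infty^2)E\|g\|^2+n^{-3}\sup\|g\|^2\big\}.$$

*Proof.* We have $E\|D_kg(t)\|^2\le CE\|g\|^2$. So the steps with $l<C'\lambda n\log n$ contribute at most $C\lambda\log n\,E\|g\|^2$.

For the other steps and $C'$ large, (A1.2) gives $\Gamma_k\succeq c\,\mathrm{Id}$ except with probability $n^{-4}$. Since $\|D_k\|^2\le Cn$, the exceptional event gives the last term of the bound. Outside this event,

$$\|Q_k^TD_kg(t)\|=\|R_k^{-T}A^TD_k^2g(t)\|\le C\|A^TD_k^2g(t)\| .$$

Put $x_i=a_{ik}^2-Ea_{ik}^2$, and let $A_i$ be the $i$th row of $A$. Then

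$$A^TD_k^2g(t)=A^Tg(t)+A^T(ED_k^2-\mathrm{Id})g(t)+\sum_{i\in I}A_ix_ig_i(t).$$

The first term is bounded by Jensen's inequality, and the second by (A2.3). In the mean square of the third, the diagonal terms sum to at most $C\lambda(n/l)E\|g\|^2$. The integral of this over $t$ is at most $C\lambda\log n\,E\|g\|^2$.

The off-diagonal terms vanish if $g$ is fixed. Otherwise put $h_{ij}(t)=E[\partial_i\partial_jF|\mathcal G_t]$. Then $g_i(t)=g_i'+\tilde M_j(t)h_{ij}(t)$, where $g_i'$ and $h_{ij}$ do not depend on $W_i$ or $W_j$. Since $Ex_i=Ex_j=0$,

$$E[x_ix_jg_i(t)g_j(t)]=E[x_i\tilde M_i(t)]\;E[x_j\tilde M_j(t)]\;Eh_{ij}(t)^2 .$$

The first two factors are bounded, and $|A_i^TA_j|\le\lambda$. Application of (A4.1) to $\partial_iF$ gives

$$c\sum_j\int_0^1Eh_{ij}^2\,dt\le\mathrm{Var}(\partial_iF).$$

So the off-diagonal terms contribute at most $C\lambda E\|g\|^2$. ∎

**Lemma A4.2.** *In the setting of Theorem 3.1, every $F$ with $|F|\le1$ fulfills*

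$$E|E^*F(Y^*)-EF(Y)|\le C\Big[\mathcal E+\frac1n+\big\{E\|A^T\nabla F\|^2+(\lambda\log n+\|\delta\|_\infty^2)E\|\nabla F\|^2\big\}^{1/2}\Big].$$

*Proof.* After an affine change we may assume that $1\le F\le2$. Let $P'$ have density $F/EF$ with respect to $P_\delta$. Put $g=\nabla F$ and $\tilde D=\mathrm{diag}(\tilde a_i)$. By (A4.1), the drift of $W$ under $P'$ is

$$b'=b+\tilde Dg(t)/E[F|\mathcal G_t].$$

Because $g_i(t)$ is independent of $W_i$, (A2.2) gives

$$\|(\tilde D-D)g(\cdot)\|_*^2\le C(\|\delta\|_\infty^2+n^{-1}\log n)E\|g\|^2 .$$

Take $\gamma$ as in (A2.9), and apply (A2.6) to $P'$ and to $P_\delta$. Use $dP'/dP_\delta\le2$ and Lemma A4.1, where $\sup\|g\|^2\le Cn$. This shows that $d_{TV}\{\mathcal L_{P'}(U),\mathcal L_{P_\delta}(U)\}$ is bounded by the right hand side of the lemma.

Let $\psi$ be a function of $U$ with $|\psi|\le1$. Under $\tilde P_\gamma$ the variable $E^*F(Y^*)$ is the conditional expectation of $F$ given $U$. Using (A2.5) twice, we get

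$$E[\psi\,E^*F(Y^*)]=E[\psi F]+O(\mathcal E)=EF\cdot E'\psi+O(\mathcal E).$$

Now replace $E'\psi$ by $E\psi$, and choose $\psi$ as the sign of $E^*F(Y^*)-EF$. ∎

We apply Lemma A4.2 on $\Omega$, conditionally on $I_0$ and the responses outside $I$. There $\mathcal E$, $\lambda\log n$ and $\|\delta\|^2_\infty$ are all $O(n^{-c})$.

*Proof of (a).* If $F$ depends on two coordinates $i,j\in I$, then $E\|A^T\nabla F\|^2\le C\lambda$ and $E\|\nabla F\|^2\le C$. Hence, uniformly in $i\neq j$, the pair $(Y_i^*,Y_j^*)$ is asymptotically an independent copy of $(Y_i,Y_j)$. Since $|I|/n\to1$ in probability, Chebyshev's inequality gives (a).

*Proof of (b).* Let $F=\psi(\bar S_n)$, where $|\psi|\le1$ and $\psi$ has two bounded derivatives. Then

$$\partial_iF=\psi'(\bar S_n)\,\partial_i\bar S_n+O\{(\partial_i\bar S_n)^2\}.$$

By (4.1) we have $E\|\nabla F\|^2\le n^{o(1)}$ and $E\|\Pi\nabla F\|^2\to0$.

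We next compare $A$ with $\Pi$. Let $f$ be the combination of $\mathcal D^0_J$ with coefficients $\theta$, where $\|\mathbf X\theta\|\le1$. By (A3.1), $\sum_{I_1}f_i^2\le C$. For $x\in\mathbb R^n$,

$$\sum_{I}x_i\omega(\hat\eta_i)f_i=\sum_{I_1}x_i\omega(\eta_i)f_i-\sum_{I_0}x_i\omega(\eta_i)f_i+\sum_Ix_i\{\omega(\hat\eta_i)-\omega(\eta_i)\}f_i .$$

Taking the supremum over $\theta$ gives

$$\|A^Tx_I\|\le C(\|\Pi x\|+\|x_{I_0}\|+\|\Delta\|_\infty\|x\|).$$

The set $I_0$ is independent of $Y$, so $E\|(\nabla F)_{I_0}\|^2\le\tau E\|\nabla F\|^2\to0$. Lemma A4.2 therefore shows that

$$E^*F(Y^*)-E[F\,|\,I_0,Y_{I^c}]\to0\quad\text{in probability}.$$

By the Efron-Stein inequality, the last conditional expectation differs from $EF$ in mean square by at most

$$E\sum_{i\notin I}(\partial_iF)^2\le E\|\Pi\nabla F\|^2+\tau E\|\nabla F\|^2\to0 .$$

By Theorem 3.2 the laws of $Y^*$ and $Y$ are within $o(1)$ in total variation. So $S_n-\bar S_n=o_P(1)$ also holds at $Y^*$. Thus $E^*\psi\{S_n(Y^*)\}\to\int\psi\,d\Psi$ in probability. Since $\Psi$ is continuous, this implies the uniform convergence and the statement on $\hat p$. Contiguity is preserved when the same randomization is applied under both laws. This gives the last claim. ∎

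## A5 Proof of Theorem 4.2

We work on $\Omega$ and suppose that $\hat\eta$ exists. Put $\gamma_k\equiv\gamma=A^T\delta$ and $\delta^\circ=A\gamma$. Then $\|\delta^\circ\|\le\|\delta\|$ and $\|\delta_I^\circ\|_\infty^2\le\lambda\|\delta\|^2$. By (A3.3) and (A3.4),

$$e_n^2:=(\log n)^4\big(\lambda+\|\delta\|_\infty^2+\lambda\|\delta\|^2\big)(1+\|\delta\|^2)\le C\frac{N^4}{n\tau^3}(\log n)^6\to0 .\tag{A5.1}$$

In particular, the means $q_i+\sqrt{v_i}\,\delta_i^\circ$ are bounded away from $0$ and $1$, and $P_{\delta^\circ}$ is well defined.

The following estimates hold both under $P_\delta$ and under $P_{\delta^\circ}$. The right hand side of (A2.4) is $O(e_n)$. By (A2.3) and (A2.7), $\|(\bar R-\mathrm{Id})\gamma\|_*=O(e_n)$. Together with (A2.8) this gives

$$\|DA\gamma-Q\gamma\|_*=O(e_n).$$

Under $P_{\delta^\circ}$ we conclude that $\|b-Q\gamma\|_*=O(e_n)$. By (A2.5), $d_{TV}(P_{\delta^\circ},\tilde P_\gamma)=O(e_n)$.

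Under $P_\delta$ apply Lemma A4.1 to the fixed vector $g=\delta-\delta^\circ$. It fulfills $A^Tg=0$, so $\|Q^TDg\|_*=O(e_n)$. Hence $\|Q^Tb-\gamma\|_*=O(e_n)$. By (A2.6) the law of $U$ is within $O(e_n)$ of its law under $\tilde P_\gamma$. Step 6 maps the latter law to the law of $\xi$ under $\tilde P_\gamma$.

Thus the law of $\xi^*$ is within $O(e_n)$ of the law of $\xi$ under $P_{\delta^\circ}$. Under $P_{\delta^\circ}$ the responses are independent with the stated means. ∎

## A6 Proof of Theorem 4.3

Write $f$ in the span of $\mathcal D_J$ as $x^T\beta+\alpha_0+\sum_lf_{(l)}(t_l)$, with $\int f_{(l)}=0$. Assumption (A4) implies

$$Ef^2\asymp\|\beta\|^2+\alpha_0^2+\sum_l\int f_{(l)}^2 .\tag{A6.1}$$

Indeed, $Ef^2\ge\beta^TE\,\mathrm{Var}(X|T)\beta$ controls $\beta$, and the remaining terms are orthogonal under Lebesgue measure. It follows that $\sup f^2\le C2^jEf^2$ on the span of $\mathcal D_j$.

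Apply (A1.2) in an orthonormal basis, with $x=C2^J/n$. With probability tending to one, and uniformly in $f$, the average $n^{-1}\sum f_i^2$ is within $o(1)Ef^2$ of its expectation. The same holds if the sum is restricted to the indices not drawn for $I_0$, or to those with $T_{i1}$ in any interval with endpoints in $n^{-1}\mathbb Z$. In particular the leverages in (2.1) are at most $C2^j/n$, and Step 1 deletes nothing.

*Proof of (a).* Let $f$ be in the span of $\mathcal D^0_J$, so that $f_{(1)}$ is linear. By (A6.1), the part of $Ef^2$ that comes from an interval of length $2h+2/n$ in $t_1$ is $o(1)Ef^2$. Hence $\|\Pi x\|=o(1)\|x\|$, uniformly over vectors $x$ supported on the observations in such an interval. Each column of $H$ is such a vector.

We may assume that $H$ has zero diagonal. For the quadratic form we have $\nabla\bar S_n=2H\varepsilon$. So the three expectations in (4.1) are bounded by constant multiples of

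$$\|H\|_F^2,\qquad\|H\|_F^2\max_i\sum_jH_{ij}^2,\qquad\|\Pi H\|_F^2=o(1)\|H\|_F^2 .$$

This proves (a).

*Proof of (b).* We may assume that $\Omega$ holds and that Step 2 has not rejected. The rank of $\Pi'$ is at most $C2^\ell$. Consider independent responses with means $q_i+\sqrt{v_i}\,\delta_i'$. Calculation of the mean and variance of (4.2) gives

$$S=\|\Pi'\delta'\|^2+O_P\big(2^{\ell/2}+\|\Pi'\delta'\|+2^\ell\|\delta'\|_\infty^2\big).$$

We use this for $\delta'=\delta_I$ and $\delta'=\delta^\circ_I$. In both cases $2^{\ell/2}\|\delta'\|_\infty^2\to0$, by $2^{\ell/2}\le CN$ and the bounds that gave (A5.1). Since $\Pi'\delta_I^\circ=0$, Theorem 4.2 shows that $S(Y^*)=O_P(2^{\ell/2})$.

For the data, approximate $m_1$ at level $\ell$ by a function $f$. Approximate the rest of $\eta-\hat\eta$ from $\mathcal D^0_J$. By (A3.5), $\|\Pi'\delta_I\|$ is at least

$$c\inf_{f^0\in\mathrm{span}\,\mathcal D_J^0}\Big\{\sum_{i\in I}(f_i-f_i^0)^2\Big\}^{1/2}-C\sqrt n\,2^{-\ell s}-o(1).$$

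By (A6.1) and its empirical version, the infimum is at least $c\sqrt n$ times the $L_2$ distance of $f$ from the linear functions. Since $\sqrt n\,2^{-\ell s}\asymp2^{\ell/4}$, we get

$$\|\Pi'\delta_I\|\ge(cC_n-C)2^{\ell/4}.$$

Thus $P\{S(Y^*)\ge S(Y)\}\to0$. Markov's inequality, applied to the number of resamples with $S(Y^{*b})\ge S(Y)$, gives $P(\hat p>\alpha)\to0$. ∎

## A7 Proof of Theorem 5.1

Put $a=cn^{-s}$. For signs $\sigma=(\sigma_i)_{i\in I^\circ}$ let $\eta_\sigma=m_2$ be a sum of triangular bumps. They are centered at the points $T_{i2}$, $i\in I^\circ$, and have half-width $\varrho/(2n)$ and heights $G^{-1}\{G(0)+\sigma_ia\}$. The bumps do not overlap and contain no other design points. The Hölder norm of $m_2$ is at most $Ca\{1+(n/\varrho)^s\}$. So $\eta_\sigma\in\mathcal F$ if $c$ is small. Put

$$S_\sigma(y)=\sum_{i\in I^\circ}\sigma_iy_i .$$

Draw the signs independently and uniformly. The marginal law of $Y$, and hence of $Y$ together with the resamples, is then exactly its law under $\eta=0$.

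Given $Y$ and the resamples, the variables $x_i=\sigma_i(2Y_i-1)$ are independent signs. By Bayes' formula their means are $a/G(0)$ or $a/\{1-G(0)\}$, and so lie in $[a,Ca]$. Furthermore

$$S_\sigma(Y)-S_\sigma(Y^{*b})=\sum_{i\in I^\circ:\,Y_i^{*b}\ne Y_i}x_i .$$

With probability tending to one, each of these sums has at least $r_n$ terms.

In case (a), Hoeffding's inequality shows that such a sum is nonpositive with conditional probability at most $\exp(-a^2r_n/2)\to0$. So $S_\sigma(Y)$ exceeds all $B$ resampled values with probability tending to one.

In case (b), the Berry-Esseen theorem shows that the sum is positive with conditional probability at least $\Phi(a\sqrt{r_n})-Cr_n^{-1/2}$. This stays above a constant greater than $1/2$.

In both cases choose, for each $n$, a sign vector for which the probability is at least its average over $\sigma$. ∎
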